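# Calibration with Isotonic Bernstein Polynomials Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Isotonic Bernstein calibration turns the scores of $M$ classifiers into a probability by solving a convex quadratic program with $(K+1)^M$ variables. Its objective depends on only $n$ linear forms, one per training sample, so one may hope to avoid the exponential size. We show that this is impossible unless P = PSPACE. For every fixed degree $K\ge1$, deciding whether the fitted function has smaller training loss than a constant is PSPACE-complete with 18 samples. With 24 samples, it is PSPACE-hard to tell whether the calibrated probability at a given point is below 0.34 or above 0.66, whichever optimal solution is used. When the number of samples may grow, the first problem remains PSPACE-complete for rank-transformed scores that take only $K+1$ values. The proof also shows that stochastic dominance between two mixtures of product distributions, with ten components in total, is PSPACE-complete.

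## 1 Introduction

A calibrating function converts classification scores into a class membership probability. When several classifiers are combined, this function is naturally required to be non-decreasing in each score. The method BernPolyFusion of Wang and Liu [2020] fits a tensor-product Bernstein polynomial by least squares and imposes the ordering on its coefficients. They develop it for two classifiers, observe that its quadratic program is tractable, and describe the passage to more classifiers as straightforward.

With $M$ classifiers and degree $K$, the program has $(K+1)^M$ variables. This count alone does not make it hard. Unconstrained least squares in the same basis reduces to an $n\times n$ kernel system, and isotonic regression without the polynomial has only $n$ variables. We therefore ask whether the combination can also be trained and evaluated in time polynomial in $M$, at least for a small training set.

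We answer this question for every fixed $K\geq 1$.

- The program can be solved exactly in polynomial space (Theorem 1).
- Deciding whether its optimum improves on a constant is PSPACE-complete with at most 18 samples (Theorem 2).
- Approximating one calibrated probability within 0.1 is PSPACE-hard with 24 samples. Unlimited training time does not help (Theorem 3 and Corollary 2).
- Extreme or high-precision scores are not needed. For growing $n$, hardness holds when all scores lie in a fixed set, such as $\{0.4,0.6\}$ for $K=1$ (Theorem 4).

These are worst-case results about exact or high-accuracy solutions. Unless P = PSPACE, they exclude algorithms whose time is polynomial in the input length and in $\log(1/\xi)$, where $\xi$ is the error in training loss. They do not exclude time polynomial in $1/\xi$.

Vectors are compared coordinate-wise, and $|\mathbf x|$ is the sum of the entries of $\mathbf x$. We write $\mathbf 0$, $\mathbf 1$ and $\mathbf K$ for constant vectors of the appropriate length, and $\mathbb I\{\cdot\}$ for an indicator. Rational inputs are written in binary.

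## 2 Problem Formulation

Let $G_M\triangleq\{0,\dots,K\}^M$. A score vector $\mathbf s\in[0,1]^M$ defines a product of binomial distributions on $G_M$,

$$P_{\mathbf s}(\mathbf k)\triangleq\prod_{j=1}^M\binom K{k_j}s_j^{k_j}(1-s_j)^{K-k_j}.$$

The Bernstein polynomial with coefficients $\beta$ is $B_\beta(\mathbf s)\triangleq\sum_{\mathbf k}\beta_{\mathbf k}P_{\mathbf s}(\mathbf k)$. We call $\beta$ *feasible* if it is a non-decreasing map from $G_M$ to $[0,1]$. Given rational scores $\mathbf s_i$ and labels $y_i\in\{0,1\}$, BernPolyFusion solves

$$L^*\triangleq\min_{\beta\text{ feasible}}L(\beta),\qquad L(\beta)\triangleq\sum_{i=1}^n\big[B_\beta(\mathbf s_i)-y_i\big]^2.\tag{1}$$

The dimension $M$ is part of the input. If exactly half of the labels are 1, the best constant has loss $n/4$. This gives the following decision problem.

> **Improvement$_K$.** Given a training set with equally many labels 0 and 1, is $L^*<n/4$?

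A set $U\subset G_M$ is an *upper set* if $\mathbf k\in U$ and $\mathbf k'\ge\mathbf k$ imply $\mathbf k'\in U$. It is *nontrivial* if it contains $\mathbf K$ but not $\mathbf 0$. The points of $\{0,K\}^M$ are *corners*. For a corner $\mathbf k$, the distribution $P_{\mathbf k/K}$ is the point mass at $\mathbf k$, so $B_\beta(\mathbf k/K)=\beta_{\mathbf k}$. A *sample at* $\mathbf k$ is a sample with score vector $\mathbf k/K$.

## 3 Related Work

### 3.1 Shape-Restricted Regression

Coefficient constraints on univariate Bernstein polynomials were studied by Wang and Ghosh [2012]. For $K=1$, program (1) is also the monotonic lattice regression of Gupta *et al.* [2016] on a $2^M$ lattice, with multilinear interpolation, squared loss, bounded outputs and no regularizer. Our results therefore apply to that model. We know of no earlier classification of the complexity of either program as $M$ grows.

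### 3.2 Mixtures of Product Distributions

The closest lower bound is due to Bhattacharyya *et al.* [2023], who show that the total variation distance between two product distributions is #P-hard to compute. After reversing suitable coordinates, this distance is attained on an upper set. Linear optimization over the constraints of (1) is thus already #P-hard for $K=1$. Taşkesen *et al.* [2022] prove #P-hardness for a related transport problem.

On the positive side, equality of two mixtures of product distributions is decidable in polynomial time [Bhattacharyya *et al.*, 2024], and their total variation distance has an efficient relative approximation [Bhattacharyya *et al.*, 2026]. Corollary 1 shows that replacing equality by stochastic dominance raises the complexity from P to PSPACE-complete.

### 3.3 Succinct Graphs

Several ingredients of our proofs are classical. Graph problems complete for logarithmic space, such as acyclicity [Cook and McKenzie, 1987], typically become PSPACE-hard when a circuit describes the graph [Papadimitriou and Yannakakis, 1986]. Choosing profitable edges while paying for their endpoints is a maximum-weight upper set problem [Rhys, 1970; Picard, 1976]. Encoding linear equations by prime powers comes from the hardness proof for Subset Product [Garey and Johnson, 1979].

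The input to (1), however, contains no circuit, and its order is that of the full grid. The main new step is Lemma 3, which makes a signed sum of only eight product distributions simulate a graph described by a circuit.

## 4 Methodology

We first relate the quadratic program to upper sets.

**Lemma 1.** *(I) Let $\beta^*$ be optimal, let $\rho_i\triangleq y_i-B_{\beta^*}(\mathbf s_i)$, and let $J\triangleq\sum_i\rho_iP_{\mathbf s_i}$. Write $J^*$ for the maximum of $J$ over upper sets. Every feasible $\beta$ satisfies*

$$L(\beta)-L^*\ge2\int_0^1\big[J^*-J(\{\beta>t\})\big]\,\mathrm dt.\tag{2}$$

*(II) For balanced labels, $L^*<n/4$ if and only if $\sum_i(2y_i-1)P_{\mathbf s_i}(U)>0$ for some upper set $U$.*

*Proof.* Level sets of a feasible $\beta$ are upper sets, indicators of upper sets are feasible, and $B_\beta(\mathbf s)=\int_0^1P_{\mathbf s}(\{\beta>t\})\,\mathrm dt$.

(I) Expanding the squares gives $L(\beta)-L^*\ge2\sum_i\rho_i[B_{\beta^*}(\mathbf s_i)-B_\beta(\mathbf s_i)]$. First-order optimality gives $\sum_i\rho_iB_{\beta^*}(\mathbf s_i)\ge J^*$.

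(II) By convexity and balance, the constant $1/2$ is optimal exactly when $\sum_i(2y_i-1)B_\beta(\mathbf s_i)\le0$ for every feasible $\beta$. By the level-set formula, it suffices to test indicators of upper sets. □

**Theorem 1.** *The value $L^*$ can be computed exactly in polynomial space. So can $B_{\beta^*}(\mathbf s)$ at any rational $\mathbf s$, for one optimal $\beta^*$ determined by the training set.*

*Proof.* (I) LINEAR OBJECTIVES. Let $W:G_M\to\mathbb Z$ be computable in polynomial time. Form a bipartite graph with $W(\mathbf k)$ left copies of each point of positive weight and $-W(\mathbf k)$ right copies of each point of negative weight. Join a left copy of $\mathbf k$ to a right copy of $\mathbf k'$ when $\mathbf k\le\mathbf k'$.

A set $A$ of left vertices generates an upper set $U$, and its neighborhood satisfies $|A|-|N(A)|\le W(U)$. Conversely, the set $A$ of all left copies in an upper set $U$ satisfies $|A|-|N(A)|\ge W(U)$. By the deficiency form of Hall's theorem, $\max_UW(U)$ is the number of left vertices minus the maximum matching size. That size can be found by adding dummy vertices and testing for perfect matchings.

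Fenner *et al.* [2016, Theorem 3.1] show that bipartite perfect matching on $N$ vertices has uniform circuits of quasi-polynomial size and depth $O(\log^2N)$. Depth-first evaluation of these circuits uses space polynomial in $\log N$. Here $\log N$ is polynomial and adjacency is decidable in polynomial time. Hence $\max_UW(U)$ is computable in polynomial space.

Maximizers are closed under intersection. A point belongs to the smallest maximizer exactly when decreasing its weight by one decreases the maximum. Membership in that set is therefore also decidable in polynomial space.

(II) THE QUADRATIC OBJECTIVE. The attainable vectors of fitted values form the polytope

$$\mathcal Z\triangleq\operatorname{conv}\{(P_{\mathbf s_i}(U))_{i=1}^n:U\text{ an upper set}\}.$$

Its vertices have a common denominator of polynomial bit length. For a vertex $\mathbf z$, the system $\langle\mathbf a,\mathbf z-\mathbf z'\rangle\ge1$, with $\mathbf z'$ ranging over the other vertices, is feasible. By Cramer's rule it has an integer solution of polynomial bit length. Applying (I) to all such short integer vectors $\mathbf a$, after clearing denominators, thus enumerates a list of points of $\mathcal Z$ containing every vertex. Each point comes with an upper set that realizes it.

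The point of $\mathcal Z$ nearest to $\mathbf y$ lies in the relative interior of a simplex spanned by at most $n+1$ vertices. It is the projection of $\mathbf y$ onto their affine hull. Enumerate the affinely independent tuples from the list, and keep the first best projection with nonnegative barycentric coordinates. The corresponding combination of indicators is an optimal $\beta^*$, and summation over $G_M$ evaluates $B_{\beta^*}$. □

### 4.1 Encoding a Computation

We consider partial maps $g$ on $\{0,1\}^d$ without fixed points. Each is given by a circuit, with an extra output bit that says whether $g(c)$ is defined. A point $c$ is *persistent* if all its iterates are defined. The following lemma is standard.

**Lemma 2.** *(I) For every language $\mathcal A$ in PSPACE, one can construct maps $g_N$ in time polynomial in $N$, and points $c(a)$ in time polynomial in the length of $a$, such that a word $a$ of length $N$ belongs to $\mathcal A$ if and only if $c(a)$ is persistent for $g_N$.*

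*(II) Deciding whether a given map has a persistent point is PSPACE-hard.*

*Proof.* Take a polynomial-space machine for $\mathcal A$ that halts within $2^{p(N)}$ steps and does not start in an accepting state. A point consists of a word $a$, a configuration and a clock. Let $c(a)$ consist of $a$, its initial configuration and clock zero.

The map sends a point with an accepting configuration to $c(a)$. At any other point it performs one machine step and increments the clock, provided that the step exists within the space bound and the clock is below $2^{p(N)}$. Otherwise it is undefined.

An infinite orbit must reset the clock, after which it follows the true computation on $a$. Hence some point with word $a$ is persistent if and only if $c(a)$ is, and this holds if and only if $a\in\mathcal A$. This proves (I), and fixing $a$ proves (II). □

**Lemma 3.** *From $g$ one can compute in polynomial time a signed measure*

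$$w=\sum_{i=1}^8a_iP_{\mathbf t_i}\quad\text{on a grid }G_{M_0},\qquad a_i\neq 0,\quad\sum_i|a_i|=1,$$

*with rational parameters, together with rationals $\lambda$ and $\gamma\in(0,1)$. There are also corners $\mathbf k(c)$, computable in polynomial time, such that the following hold. Let $w^*$ be the maximum of $w$ over upper sets.*

*(I) If $g$ has no persistent point, then $w^*\le\lambda-\gamma$. Otherwise $w(V)\ge\lambda+\gamma$ for some nontrivial upper set $V$.*

*(II) If an upper set $V$ contains $\mathbf k(c)$ for a non-persistent $c$, or omits $\mathbf k(c)$ for a persistent $c$, then $w(V)\le w^*-3\gamma$.*

*Proof.* Write $\omega(\mathbf k)\triangleq\prod_j\binom K{k_j}$ for vectors of any length. It is enough to construct an unnormalized $w$, since we may then rescale $w,\lambda,\gamma$ and decrease $\gamma$.

STEP 1: A GRAPH. Let $X\triangleq G_{2d}$ and $m\triangleq Kd$. Encode $c$ by the corner $\mathbf x(c)\triangleq K(c,\mathbf 1-c)$, so that $|\mathbf x(c)|=m$ and $\omega(\mathbf x(c))=1$.

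Take a left vertex $\ell(\mathbf x)$ and a right vertex $r(\mathbf x)$ for each $\mathbf x\in X$ with $|\mathbf x|=m$. Join $\ell(\mathbf x(c))$ to $r(\mathbf x(c'))$ when $c'=c$ or $c'=g(c)$. Vertices that encode no $c$ are isolated. Orient the edges by

$$r(\mathbf x(c))\to\ell(\mathbf x(c))\to r(\mathbf x(g(c))).$$

Every vertex has at most one successor. Let $D^*$ be the set of vertices encoding persistent points. It is the largest vertex set in which every member has a successor in the set.

For a vertex set $D$, let $e(D)$ count its induced edges, and let $\omega(D)$ be the sum of $\omega(\mathbf x)$ over its vertices. Put $\varepsilon\triangleq2^{-d-2}$ and $\Phi(D)\triangleq e(D)-(1-\varepsilon)\omega(D)$. Suppose that $D$ has $j$ encoding vertices, of which $j'$ have no successor in $D$. These vertices contribute $\varepsilon j-j'$ to $\Phi(D)$, where $\varepsilon j\le1/2$. Each other vertex contributes at most $-(1-\varepsilon)$. Therefore

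$$\Phi(D^*)=\varepsilon|D^*|,\qquad\Phi(D)\le\Phi(D^*)-\varepsilon\quad(D\ne D^*).\tag{3}$$

STEP 2: ONE MULTIPLICATIVE EQUATION. Build a NAND circuit that tests whether $c'=c$ or $c'=g(c)$. Add one auxiliary wire per gate, and let $h$ be the total number of wires. Give each wire $a$ two coordinates $z_a,\bar z_a$ of a vector $\mathbf z\in Z\triangleq G_{2h}$. Our grid is $X\times X\times Z$, so $M_0=4d+2h$. On its points $(\mathbf x,\mathbf x',\mathbf z)$ consider these linear equations:

- $z_a+\bar z_a=1$ for each wire;
- $z_a+z_b=2\bar z_o+z_f$ for each gate with inputs $a,b$, output $o$ and auxiliary wire $f$;
- $z_o=1$ for the output wire of the circuit;
- $(\mathbf x,\mathbf x')$ equals $K$ times the corresponding input coordinates of $\mathbf z$.

The solutions are in bijection with the edges. Each has $|\mathbf x|=|\mathbf x'|=m$, $|\mathbf z|=h$ and $\omega(\mathbf x,\mathbf x',\mathbf z)=\kappa\triangleq K^h$.

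Write the equations as $F_j=0$, where the $F_j$ are affine forms with integer coefficients and $|F_j|\le3K^2$ on the grid. With $p_j$ the $j$-th prime, put

$$\pi\triangleq\prod_jp_j^{F_j},\qquad Q\triangleq\prod_jp_j^{3K^2},\qquad\delta\triangleq\frac1{2Q}.$$

If $\pi=a/b$ in lowest terms, then $ab\le Q$ and $\pi+\pi^{-1}-2=(a-b)^2/(ab)$. Hence

$$\pi+\pi^{-1}=2\ \text{ at solutions},\qquad 2+2\delta\le\pi+\pi^{-1}\le2Q\ \text{ elsewhere}.\tag{4}$$

STEP 3: THE MEASURE. Set $\gamma\triangleq\varepsilon\delta/4$ and $\tau\triangleq2Q\,2^{KM_0}/\gamma$, and define

$$C\triangleq(2+\delta)\sum_{|\mathbf z|>h}\omega(\mathbf z),\qquad C'\triangleq(2+\delta)\sum_{|\mathbf z|\le h}\omega(\mathbf z),\qquad\Omega\triangleq\sum_{|\mathbf x|>m}\omega(\mathbf x).$$

These are easy to compute, since $\omega$ sums to $\binom{KN}{j}$ over the points of $G_N$ with coordinate sum $j$. Put

$$\nu\triangleq(2hK+1)(|\mathbf x|+|\mathbf x'|-2m)+|\mathbf z|-h.$$

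The first part of $w$ rewards edges:

$$w_1(\mathbf x,\mathbf x',\mathbf z)\triangleq\omega(\mathbf x,\mathbf x',\mathbf z)\Big[2+\delta-\tau^{-\nu}(\pi+\pi^{-1})-C\,\mathbb I\{\mathbf z=\mathbf K\}\Big].\tag{5}$$

The second part charges for vertices. For every $\mathbf x\in X$ define the grid points

$$\ell(\mathbf x)\triangleq(\mathbf x,\mathbf K,\mathbf K),\qquad r(\mathbf x)\triangleq(\mathbf K,\mathbf x,\mathbf K),$$

and identify those with $|\mathbf x|=m$ with the vertices of Step 1. The measure $w_2$ puts mass

$$\omega(\mathbf x)\big[\Lambda(1-2^{m-|\mathbf x|})-\sigma\big],\qquad\sigma\triangleq C'\Omega+(1-\varepsilon)\delta\kappa,\tag{6}$$

at each of $\ell(\mathbf x)$ and $r(\mathbf x)$. The two masses add when $\mathbf x=\mathbf K$. We take

$$\Lambda\triangleq2+2^{KM_0+1}\big(3+C+2Q\,\tau^{2m(2hK+1)+h}+2\sigma\big).$$

Let $w\triangleq w_1+w_2$ and $\mathbf k(c)\triangleq\ell(\mathbf x(c))$.

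The measure $w_1$ has four terms, and $w_2$ has two on each of its two faces. Each term is a nonzero multiple of $\omega(\mathbf k)\prod_j\theta_j^{k_j}$ with positive rational $\theta_j$, possibly with some coordinates fixed at $K$. It is therefore a multiple of $P_{\mathbf t}$, where $t_j=\theta_j/(1+\theta_j)$ on free coordinates and $t_j=1$ on fixed ones. All numbers have polynomial bit length.

STEP 4: THE BEST UPPER SETS. Obtain $\tilde w_1$ by deleting the term $\tau^{-\nu}(\pi+\pi^{-1})$ from (5) wherever $\nu>0$, and let $\tilde w\triangleq\tilde w_1+w_2$. Since $\omega$ sums to $2^{KM_0}$, the choice of $\tau$ gives

$$\tilde w(V)-\gamma\le w(V)\le\tilde w(V)\quad\text{for every }V.\tag{7}$$

Call an upper set *regular* if it contains $\ell(\mathbf x)$ and $r(\mathbf x)$ whenever $|\mathbf x|>m$, and contains neither whenever $|\mathbf x|<m$. The set $V_\emptyset\triangleq\{|\mathbf x|>m,\ |\mathbf x'|>m\}$ is regular. Compared with it, an irregular set loses at least $\Lambda/2$ in the $\Lambda$-term of (6). All remaining terms have total absolute mass at most $\Lambda/2-1$. Thus

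$$\tilde w(V)\le\tilde w(V_\emptyset)-1\quad\text{for irregular }V.\tag{8}$$

Now let $V$ be regular, and let $D$ be the set of graph vertices in $V$. The section $\{\mathbf z:(\mathbf x,\mathbf x',\mathbf z)\in V\}$ is empty unless both $\ell(\mathbf x)$ and $r(\mathbf x')$ belong to $V$. Every nonempty section contains $\mathbf K$, and so includes the term $-C$. For pairs with $\ell(\mathbf x),r(\mathbf x')\in V$ there are two cases.

- If $|\mathbf x|+|\mathbf x'|>2m$, then $\nu>0$ for every $\mathbf z$. The $\tilde w_1$-weight of the section is at most $C'\omega(\mathbf x)\omega(\mathbf x')$, with equality for the section $Z$.
- If $|\mathbf x|=|\mathbf x'|=m$, then $\nu=|\mathbf z|-h$. The positive terms at all points with $|\mathbf z|>h$ exactly cancel the term $-C$. Points with $|\mathbf z|<h$ have negative weight because $\tau\ge2$. By (4), a point with $|\mathbf z|=h$ has weight $\delta\kappa$ if it is a solution, and negative weight otherwise. The section thus weighs at most $\delta\kappa$ for an edge and at most $0$ for a non-edge. Equality holds for $\{|\mathbf z|>h\}$ together with the solution, if there is one.

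Let $V_D$ be the union of these best sections. It is an upper set, because each section is one and raising $\mathbf x$ or $\mathbf x'$ leads to a full section. It is also regular, with vertex set $D$. Summing over sections gives

$$\tilde w_1(V)\le\tilde w_1(V_D)=C'\Omega^2+C'\Omega\,\omega(D)+\delta\kappa\,e(D).$$

Moreover $w_2(V)=w_2(V_D)=w_2(V_\emptyset)-\sigma\omega(D)$. By the choice of $\sigma$,

$$\tilde w(V)\le\tilde w(V_D)=\tilde w(V_\emptyset)+\delta\kappa\,\Phi(D).\tag{9}$$

The construction of $V_D$ and the equality in (9) apply to every vertex set $D$.

By (3), (8) and (9), an upper set that is irregular or has $D\ne D^*$ satisfies $\tilde w(V)\le\tilde w(V_{D^*})-4\gamma$. Together with (7), this proves (II).

For (I), put $\lambda\triangleq w(V_\emptyset)+2\gamma$. This is computable in polynomial time, since each $P_{\mathbf t_i}(V_\emptyset)$ is a product of two tail probabilities of sums of independent binomial variables. If $D^*=\emptyset$, then $w^*\le\tilde w(V_\emptyset)\le\lambda-\gamma$. Otherwise $w(V_{D^*})\ge\tilde w(V_\emptyset)+3\gamma\ge\lambda+\gamma$, and $V_{D^*}$ is nontrivial. □

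### 4.2 Hardness of Training

Samples in (1) have equal weights and binary labels. Two more classifiers let us simulate arbitrary signed weights. Given a term $a_iP_{\mathbf t_i}$ and a rational $\alpha_i\in[0,1]$, define its *lifted sample* by

$$(\mathbf s_i,y_i)\triangleq\begin{cases}((\mathbf t_i,\alpha_i,0),\,1)&a_i>0,\\((\mathbf t_i,1,1-\alpha_i),\,0)&a_i<0.\end{cases}$$

Put $q_i\triangleq1-(1-\alpha_i)^K$. By bisection, $q_i$ can approximate any rational target in $[0,1]$ from below, to polynomially many bits.

Let $\mathbf{lo}\triangleq(\mathbf K,0,0)$ and $\mathbf{hi}\triangleq(\mathbf 0,K,K)$. For an upper set $U\subset G_{M_0+2}$, call $V\triangleq\{\mathbf k:(\mathbf k,K,0)\in U\}$ its *trace*. Conditioning on the last two coordinates gives

$$\begin{aligned}P_{\mathbf s_i}(U)&\le q_iP_{\mathbf t_i}(V)+(1-q_i)\,\mathbb I\{\mathbf{lo}\in U\}&&(a_i>0),\\P_{\mathbf s_i}(U)&\ge q_iP_{\mathbf t_i}(V)+(1-q_i)\,\mathbb I\{\mathbf{hi}\in U\}&&(a_i<0).\end{aligned}\tag{10}$$

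Conversely, every upper set $V\subset G_{M_0}$ is the trace of the upper set

$$\hat V\triangleq\{(\mathbf k,u,v):u\ge1,\text{ and either }\mathbf k\in V\text{ or }v=K\}.$$

This set omits $\mathbf{lo}$, contains $\mathbf{hi}$, and gives equality in (10).

**Theorem 2.** *For every fixed $K\ge1$, Improvement$_K$ is PSPACE-complete, even for $n\le18$.*

*Proof.* Membership follows from Theorem 1. For hardness, apply Lemma 3 and form

$$\mu\triangleq w-\lambda P_{\mathbf 1}+\big(\lambda-w(G_{M_0})\big)P_{\mathbf 0}.\tag{11}$$

It has total mass zero, and $\mu(V)=w(V)-\lambda$ for nontrivial upper sets $V$. Rescale $\mu$ and $\gamma$ so that $\mu=\sum_ia_iP_{\mathbf t_i}$ has positive coefficients summing to $1$. Its negative coefficients then sum to $-1$. Let there be $n_+$ positive and $n_-$ negative terms, so that $n_++n_-\le10$.

Take the lifted samples with $|a_i|-\gamma/40\le q_i\le|a_i|$. Add $n_+-1$ samples at $\mathbf{lo}$ with label 0, and $n_--1$ samples at $\mathbf{hi}$ with label 1. Each label now occurs $n_++n_--1\le9$ times.

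Let $A_+,A_-\le1$ be the sums of $q_i$ over the positive and the negative terms. For $J\triangleq\sum(2y_i-1)P_{\mathbf s_i}$, summed over all samples, Eq. (10) gives

$$J(U)\le\sum_i\operatorname{sgn}(a_i)q_iP_{\mathbf t_i}(V)+(1-A_+)\mathbb I\{\mathbf{lo}\in U\}-(1-A_-)\mathbb I\{\mathbf{hi}\in U\},\tag{12}$$

with equality for $U=\hat V$. The right side is within $\gamma/2$ of $\mu(V)$.

If $g$ has a persistent point, then $J(\hat V)\ge\gamma/2$ for some $V$. Suppose that it has none. Then $J(U)<0$ whenever the trace is nontrivial. An empty trace forces $\mathbf{lo}\notin U$, and a full trace forces $\mathbf{hi}\in U$. In both cases the right side of (12) is at most zero.

By Lemma 1(II), $L^*<n/4$ if and only if $g$ has a persistent point. Lemma 2(II) completes the proof. □

Recall that $P$ is *stochastically dominated* by $P'$ if $P(U)\le P'(U)$ for all upper sets $U$.

**Corollary 1.** *Deciding stochastic dominance between two mixtures of product distributions on $\{0,1\}^M$ with rational parameters is PSPACE-complete, even with at most ten components in total.*

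*Proof.* For hardness, take $K=1$ and separate the positive and negative terms of the rescaled measure (11). Membership follows from part (I) of the proof of Theorem 1. □

### 4.3 Hardness of Prediction

The improvement in Theorem 2 may be exponentially small. We next show that the predicted probabilities are hard to compute even to constant accuracy.

**Theorem 3.** *Fix $K\ge1$. From $g$ one can construct in polynomial time a training set of 24 samples and a rational $\xi>0$ with the following property. There are score vectors $\mathbf s(c)$, computable in polynomial time, such that every feasible $\beta$ with $L(\beta)\le L^*+\xi$ satisfies*

$$B_\beta(\mathbf s(c))>0.66\ \text{ if }c\text{ is persistent},\qquad B_\beta(\mathbf s(c))<0.34\ \text{ otherwise}.$$

*Proof.* Take $w$ and $\gamma$ from Lemma 3, and put $\eta\triangleq(\gamma/1000)^2$ and $\xi\triangleq\eta\gamma/1000$. Use the eight lifted samples with

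$$(1-\sqrt\eta)\,\eta|a_i|\le q_i\le\eta|a_i|.$$

Group each lifted sample of label 1 with two samples at $\mathbf{lo}$ of label 0. Group each lifted sample of label 0 with two samples at $\mathbf{hi}$ of label 1. Let $\mathbf s(c)\triangleq(\mathbf k(c)/K,1,0)$.

(I) FITTED VALUES. In a group of the first kind, put $f\triangleq B_\beta(\mathbf s_i)$ and $b\triangleq\beta_{\mathbf{lo}}$. In a group of the second kind, put $f\triangleq1-B_\beta(\mathbf s_i)$ and $b\triangleq1-\beta_{\mathbf{hi}}$. Integrating (10) over level sets gives $f-b\le\eta$. The loss of the group is

$$(1-f)^2+2b^2=\tfrac23+(f-\tfrac13)^2+2(b-\tfrac13)^2-\tfrac43(f-b).$$

The feasible array $\frac13+\frac13\mathbb I\{v=K\}$, where $v$ is the last coordinate, has loss at most $2/3$ in each group. Hence $L(\beta)\le L^*+\xi$ forces the squared terms of all eight groups to sum to less than $16\eta$. In every group,

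$$|f-\tfrac13|,\ |b-\tfrac13|\le4\sqrt\eta\le0.004.\tag{13}$$

(II) THE LINEARIZED OBJECTIVE. Apply (13) to an optimal $\beta^*$. The residual of lifted sample $i$ satisfies $|\rho_i-\frac23\operatorname{sgn}(a_i)|\le4\sqrt\eta$. Therefore $w'\triangleq\sum_{i=1}^8\rho_iq_iP_{\mathbf t_i}$ satisfies

$$\Big|\frac3{2\eta}w'(V)-w(V)\Big|\le7\sqrt\eta\le\frac\gamma2\quad\text{for every }V.\tag{14}$$

Let $J$ be as in Lemma 1(I). Consider an upper set $U$ that omits $\mathbf{lo}$, contains $\mathbf{hi}$ and has trace $V$. Since $\rho_i$ has the sign of $a_i$, Eq. (10) gives $J(U)\le J_0+w'(V)$, where $J_0$ does not depend on $U$. Equality holds for $U=\hat V$.

If $V$ misclassifies some $\mathbf k(c)$ in the sense of Lemma 3(II), comparison with a maximizer of $w$ now yields

$$J^*-J(U)\ge\frac{2\eta}3(3\gamma-\gamma)\ge\eta\gamma.\tag{15}$$

(III) LEVEL SETS. By (13), the set $\{\beta>t\}$ omits $\mathbf{lo}$ and contains $\mathbf{hi}$ for all $t\in[0.338,0.662]$. Also, $B_\beta(\mathbf s(c))$ is the coefficient at the corner $(\mathbf k(c),K,0)$. If the conclusion failed for some $c$, then (15) would apply to $\{\beta>t\}$ on an interval of length at least $0.002$. Eq. (2) would give $L(\beta)-L^*\ge0.004\,\eta\gamma>\xi$, a contradiction. □

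**Corollary 2.** *Fix $K\ge1$.*

*(I) Given 24 samples and a point $\mathbf s$, it is PSPACE-hard to return a number within $0.1$ of $B_\beta(\mathbf s)$ for some optimal $\beta$.*

*(II) Unless $\mathrm{PSPACE}\subset\mathrm{P/poly}$, there is a sequence of 24-sample training sets for which no choice of optimal functions can be evaluated within $0.1$ by polynomial-size circuits, even at binary score vectors.*

*Proof.* Apply Theorem 3 to the maps $g_N$ of Lemma 2(I), for a PSPACE-complete language. The training set depends only on $N$. Comparing an approximate value at $\mathbf s(c(a))$ with $1/2$ decides each word $a$ of length $N$. □

Part (II) places no limit on the time spent constructing the circuits.

### 4.4 Scores from a Fixed Set

The preceding reductions store a circuit in scores of high precision. Wang and Liu [2020] transform each classifier's scores by their empirical distribution function, which removes that precision. Hardness survives this transformation when $n$ may grow.

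We use the configuration-to-edge theorem of Hearn and Demaine [2005]. In a cubic graph with edge weights 1 and 2, call an orientation legal if every vertex has incoming weight at least 2. Given a legal orientation and an edge, it is PSPACE-complete to decide whether that edge can be reversed by single-edge reversals through legal orientations.

Whether an edge may be turned away from a vertex depends only on the other edges at that vertex. Hence the following problem is PSPACE-hard. The input consists of an assignment $c^0\in\{0,1\}^d$ and a list of rules. Each rule allows one variable to be set to a given value if at most two other variables, its *guards*, have given values. The question is whether variable 1 can be changed.

**Theorem 4.** *Fix $K\ge1$ and a set $T\ne\{0,1\}$ of $K+1$ rationals in $[0,1]$. Improvement$_K$ is PSPACE-complete when all scores lie in $T$. For $T=\{\frac1{K+1},\frac2{K+1},\dots,1\}$, this remains true for training sets left unchanged by the empirical distribution transformation.*

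*Proof.* (I) CONSTRUCTION. Choose $\theta\in T\cap(0,1)$ and work on $X\times G_2$. Each variable is represented by its pair of coordinates in the code $\mathbf x(c)$ of Lemma 3.

A *pattern* $\psi$ fixes some coordinates at 0 or $K$. Let $R_\psi$ be the distribution obtained by filling the other coordinates with independent binomial$(K,\theta)$ variables. An *arc* is a pair of patterns $\psi^+\ge\psi^-$ on the same coordinates. Its *cost* on an upper set $U$ is $R_{\psi^+}(U)-R_{\psi^-}(U)$. This is the probability that a common random filling puts the upper point in $U$ and the lower point outside it.

We use three kinds of arcs.

1. For each rule, the pair of the modified variable goes from $(K,K)$ to the code of its new value. In both patterns, the guards have the codes of their required values and the last two coordinates are $(K,K)$.
2. In one arc, the last two coordinates go from $(K,K)$ to $(0,0)$. In both patterns, variable 1 has the code of $1-c_1^0$.
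3. For each variable, its pair goes from $(K,K)$ to the code of its initial value. In both patterns, the last two coordinates are $(0,0)$.

Let $H(\mathbf x)$ count the coordinates where $\mathbf x$ differs from $\mathbf x(c^0)$. Define the *gain* of $U$ as

$$\sum_{\mathbf x\in X}P_{\theta\mathbf 1}(\mathbf x)\,\big(1-H(\mathbf x)\big)\Big[\mathbb I\{(\mathbf x,K,K)\in U\}-\mathbb I\{(\mathbf x,0,K)\in U\}\Big].$$

Let $J(U)$ be the gain minus all arc costs. This defines a signed measure of total mass zero. Only $\mathbf x(c^0)$ can contribute positively to the gain, and it contributes at most $\zeta\triangleq(\theta(1-\theta))^{Kd}$.

(II) CORRECTNESS. Suppose that variable 1 cannot be changed. Let $X_1$ be the upper set generated by the codes of reachable assignments, and put

$$U\triangleq\big(X_1\times G_1\times\{K\}\big)\setminus\{(\mathbf x(c^0),u,K):u<K\}.$$

This is an upper set because $\mathbf x(c^0)$ is minimal in $X_1$. Its gain is $\zeta$. If an upper point of an arc of the first kind lies in $U$, its $X$-part is above the code of a reachable assignment that satisfies the guards. Applying the rule shows that the lower point also lies in $U$. No upper point of the other arcs lies in $U$. Hence $J(U)=\zeta>0$.

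Suppose instead that variable 1 can be changed, and let $U$ have positive gain. Then $(\mathbf x(c^0),K,K)\in U$ and $(\mathbf x(c^0),0,0)\notin U$. Pass from the first point to the second by applying rules until variable 1 changes, lowering the last two coordinates, and resetting the variables one at a time.

Some step leaves $U$. For the corresponding arc, fill the free coordinates with the current code. The upper point is then in $U$, and the lower point is not. This filling has probability at least $\zeta$, so the arc costs at least $\zeta$. Thus $J(U)\le0$ for every upper set $U$.

(III) SAMPLES. Since

$$1-H(\mathbf x)=\sum_{j=1}^{2d}\mathbb I\{x_j=x_j(c^0)\}-(2d-1),$$

the measure $J$ is a combination of polynomially many $R_\psi$, each fixing at most eight coordinates. The coefficients are $\pm1$, $\pm\theta^K$, $\pm(1-\theta)^K$ and $\pm(2d-1)$.

By uniqueness of polynomial interpolation, the distributions binomial$(K,t)$ with $t\in T$ form a basis of the signed measures on $G_1$. The point masses at 0 and $K$ are therefore fixed rational combinations of them. Expanding the fixed coordinates shows that a constant positive multiple of $J$ equals $\sum_{\mathbf s}n_{\mathbf s}P_{\mathbf s}$. Here all scores lie in $T$, the $n_{\mathbf s}$ are integers summing to zero, and $\sum|n_{\mathbf s}|$ is polynomial.

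Take $|n_{\mathbf s}|$ copies of $\mathbf s$, with label 1 if $n_{\mathbf s}>0$ and label 0 otherwise. By Lemma 1(II), $L^*<n/4$ exactly when variable 1 cannot be changed. Since PSPACE is closed under complement, this proves hardness. Membership follows from Theorem 1.

For the last assertion, replace every sample $(\mathbf s,y)$ by two copies. For each of the $K$ nonidentity cyclic shifts $\chi$ of $T$, also add $(\chi(\mathbf s),0)$ and $(\chi(\mathbf s),1)$, with $\chi$ applied coordinate-wise. The signed measure doubles, and every value of $T$ now occurs equally often in every coordinate. Each empirical distribution function therefore maps $j/(K+1)$ to itself. □

## 5 Tractable Cases

For fixed $M$, program (1) is a convex quadratic program of polynomial size and is solvable in polynomial time [Kozlov *et al.*, 1980]. If all scores lie in $\{0,1\}$, each sample involves one coefficient, and the program reduces to isotonic regression on $n$ points. This explains the exception in Theorem 4.

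If the ordering constraints are dropped and only $0\le\beta\le1$ is kept, Lemma 1(II) holds with arbitrary sets $U$. Improvement$_K$ then asks whether two mixtures of product distributions differ, which is in P [Bhattacharyya *et al.*, 2024].

Finally, a sufficiently high degree makes approximate training easy, although it increases the number of variables.

**Proposition 1.** *Suppose that any two training scores from the same classifier are equal or differ by at least $\Delta$. If $\xi\in(0,1)$ and $K\ge2\Delta^{-2}\ln(4nM/\xi)$, one can construct in polynomial time a formula for a feasible $\beta$ with $L(\beta)\le L^*+\xi$.*

*Proof.* Let $f_1,\dots,f_n\in[0,1]$ be the isotonic regression of the labels on the sample points. Its loss is at most $L^*$, since every feasible $B_\beta$ is non-decreasing. Set

$$\beta_{\mathbf k}\triangleq\max\{f_i:\mathbf k/K\ge\mathbf s_i-(\Delta/2)\mathbf 1\},$$

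with an empty maximum equal to zero. This array is feasible, and $\beta_{\mathbf k}=f_i$ whenever $\|\mathbf k/K-\mathbf s_i\|_\infty<\Delta/2$. Hoeffding's inequality gives $|B_\beta(\mathbf s_i)-f_i|\le2Me^{-K\Delta^2/2}\le\xi/(2n)$. Each squared error therefore changes by at most $\xi/n$. □

For rank-transformed scores one may take $\Delta=1/n$.

## 6 Conclusions

At every fixed degree, isotonic Bernstein calibration with many classifiers is PSPACE-complete. A constant number of samples makes both training and prediction hard, and training remains hard for coarse rank scores when the sample size grows.

Two questions remain open. The sample counts 18 and 24 come from our construction, and we do not know the smallest possible counts. We also do not know whether the training loss can be approximated within $\xi$ in time polynomial in the input length and $1/\xi$.

## References

[Bhattacharyya *et al.*, 2023] A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, and N. V. Vinodchandran. On approximating total variation distance. In *Proc. of IJCAI'23*, 2023.

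[Bhattacharyya *et al.*, 2024] A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, and N. V. Vinodchandran. Computational explorations of total variation distance. arXiv:2412.10370, 2024.

[Bhattacharyya *et al.*, 2026] A. Bhattacharyya, G. Cormode, Y. Fu, and K. S. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.

[Cook and McKenzie, 1987] S. A. Cook and P. McKenzie. Problems complete for deterministic logarithmic space. *Journal of Algorithms*, 8(3):385–394, 1987.

[Fenner *et al.*, 2016] S. Fenner, R. Gurjar, and T. Thierauf. Bipartite perfect matching is in quasi-NC. In *Proc. of STOC'16*, 2016. arXiv:1601.06319.

[Garey and Johnson, 1979] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[Gupta *et al.*, 2016] M. Gupta, A. Cotter, J. Pfeifer, K. Voevodski, K. Canini, A. Mangylov, W. Moczydlowski, and A. van Esbroeck. Monotonic calibrated interpolated look-up tables. *Journal of Machine Learning Research*, 17(109):1–47, 2016.

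[Hearn and Demaine, 2005] R. A. Hearn and E. D. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theoretical Computer Science*, 343:72–96, 2005.

[Kozlov *et al.*, 1980] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5):223–228, 1980.

[Papadimitriou and Yannakakis, 1986] C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Information and Control*, 71(3):181–185, 1986.

[Picard, 1976] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22(11):1268–1272, 1976.

[Rhys, 1970] J. M. W. Rhys. A selection problem of shared fixed costs and network flows. *Management Science*, 17(3):200–207, 1970.

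[Taşkesen *et al.*, 2022] B. Taşkesen, S. Shafieezadeh-Abadeh, D. Kuhn, and K. Natarajan. Discrete optimal transport with independent marginals is #P-hard. arXiv:2203.01161, 2022.

[Wang and Ghosh, 2012] J. Wang and S. K. Ghosh. Shape restricted nonparametric regression with Bernstein polynomials. *Computational Statistics & Data Analysis*, 56(9):2729–2741, 2012.

[Wang and Liu, 2020] Y. Wang and X. Liu. Multivariate probability calibration with isotonic Bernstein polynomials. In *Proc. of IJCAI'20*, pages 2547–2553, 2020.
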